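\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\clip}{clip}

\title{Reinforcement Learning for Direct Exponential Utility:\\
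Exact Convergence and Minimax Rates in Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing Q-learning guarantees for exponential utility in discounted Markov decision processes concern a stationary surrogate due to \citet{porteus}, which only bounds the true objective from above. We learn the true objective, in the risk-averse setting. For rewards in $[0,1]$, we first show that the surrogate's greedy policy loses at most $\gamma^2/(1-\gamma^2)$ in certainty equivalent, and that this constant is sharp. We then give a model-free algorithm whose iterates converge almost surely to the optimal exponential utility over all history-dependent policies, provided that every state-action pair is visited infinitely often. We prove finite-time bounds for general finite MDPs along a single trajectory, together with a lower bound. With $S$ states, $A$ actions, risk parameter $\lambda$, and $H=1/(1-\gamma)$, these results identify the minimax sample complexity of finding an $\eps$-optimal policy as
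\[
\widetilde\Theta\left(SA\left\lceil\frac{H}{1+\lambda\gamma H}\right\rceil
\frac{\sinh^2(\lambda\gamma H/2)}{\sinh^2(\lambda\eps/2)}\right)
\]
for all $\eps$ up to a constant multiple of $\gamma H$, whenever this expression exceeds $SAH^2$. The analysis measures errors in square-root coordinates, where our bounds grow only logarithmically with $\lambda$.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) usually ranks policies by their mean return, a criterion that gives little weight to rare but severe losses. Risk-sensitive RL replaces the mean by a functional that is sensitive to such losses. A classical choice is exponential utility: for a return $G$ and a risk parameter $\lambda>0$, one minimizes $\bE[e^{-\lambda G}]$. We study this objective when $G$ is the discounted return of a finite Markov decision process (MDP), and call it the \emph{direct} objective.

Under discounting, a decision taken at time $t$ faces the risk parameter $\lambda\gamma^t$. Optimal policies may therefore be nonstationary, and the Bellman equation couples infinitely many risk levels \citep{jaquette,chung}. \citet{thoppe} avoid this difficulty by using the time-homogeneous equation of \citet{porteus}. They show that its solution $x^*$ bounds from above the direct exponential utility of the associated greedy policy, and they give two model-free algorithms that converge almost surely to $x^*$. \citet{naskar} later proved $\widetilde O(n^{-1/2})$ rates for both algorithms under Markovian sampling. However, $x^*$ is in general not the direct optimum, so these methods retain a bias that no amount of data removes. \citet{thoppe} leave model-free optimization of the direct objective open. This leads to three questions:

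\begin{enumerate}[leftmargin=*]
\item \textit{How much can be lost by optimizing the Porteus surrogate?}
\item \textit{Can a model-free algorithm keep the upper-bound guarantee and also converge to the direct optimum over all policies?}
\item \textit{How many samples are necessary and sufficient for the direct objective?}
\end{enumerate}

Our \textbf{key contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Exact worst-case loss of the surrogate:} We complete the one-sided comparison of \citet{thoppe} to a sharp two-sided one. The worst-case loss is $\gamma^2/(1-\gamma^2)$, which is about half the range of the return when $\gamma$ is near one (Theorem~\ref{thm:gap}).

\item \textbf{Convergence to the direct optimum:} We propose a variance-reduced Q-learning--style algorithm. Almost surely, its iterates eventually bound the exponential utility of its policy from above, and both converge to the optimum over all policies. No ergodicity assumption is needed (Theorem~\ref{thm:as}).

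\item \textbf{Finite-time analysis:} We bound the value error and the policy error with explicit dependence on every parameter. The bounds hold under asynchronous sampling and do not require a unique optimal action. They apply after $\widetilde O((1-\gamma)^{-2})$ samples per pair, a threshold that is only polylogarithmic in $\lambda$ (Theorem~\ref{thm:rate}).

\item \textbf{Minimax optimality:} We prove a lower bound that matches our sample complexity up to logarithmic factors and the additive threshold just mentioned (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Related work.}
For a known model, \citet{hau} approximate the direct optimum by a finite backward recursion over the risk levels $\lambda\gamma^t$. We also truncate this recursion, and our contribution is to learn it at the optimal statistical rate. \citet{jonnalagadda} show that the direct and Porteus values of a fixed policy differ by $O(\lambda)$ as $\lambda\to0$, whereas Theorem~\ref{thm:gap} is uniform in $\lambda$.

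Sample-complexity results for discounted exponential utility have focused on the Porteus criterion, also called recursive entropic risk. Write $H=1/(1-\gamma)$. \citet{mortensen} prove a lower bound of order $SAe^{\lambda H}/(\lambda\eps)^2$ for that criterion. The model-based upper bounds of \citet{bahrami} exceed it by a factor $H^2$ for values and $H^2\min\{S,H^2\}$ for policies. For undiscounted returns, see \citet{fei} on regret, \citet{su} on Q-learning in transient MDPs, and \citet{essakine} on finite-horizon policy identification. The last work is the closest to ours statistically. It obtains the correct exponential order through variance bounds in exponential coordinates, in an episodic model with stage-dependent transitions. \citet{chavez} bound the sample complexity of general static risk measures in terms of Lipschitz constants. We know of no earlier matching bounds for the direct discounted objective.

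Our algorithm uses the recentering idea of \citet{sidford} and \citet{wainwright}, together with the median-of-means estimator \citep{lugosi}. The use of total variance and the self-loop structure of our hard instances follow \citet{azar}. Robust estimators were used to obtain errors proportional to the square root of the optimal value by \citet{wagenmaker}. In the risk-neutral case, an additive $SAH^2$ term like ours appears in \citet{jin} and was removed recently \citep{optimalmf}.

\section{Discounted MDP with direct exponential utility}
Let $\cM=(\cS,\cA,\cP,r,\gamma)$ be an MDP with $S$ states, $A$ actions, transition kernel $\cP$, and discount factor $\gamma\in(0,1)$. We assume $r:\cS\times\cA\to[0,1]$. Other reward ranges reduce to this one by an affine change that rescales $\lambda$. Since one visit to each pair reveals $r$, we treat $r$ as known. For $f:\cS\to\bR$, write $\cP f(s,a)=\sum_{s'}\cP(s'|s,a)f(s')$. Operations on vectors are componentwise, $\preceq$ is the componentwise order, and $d(x_1,x_2)=\|\ln x_1-\ln x_2\|_\infty$ is the Thompson metric.

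Fix $\lambda>0$, let $G=\sum_{t\ge0}\gamma^tr(s_t,a_t)$, and let $\Pi$ be the class of randomized history-dependent policies. Define
\[
X_\pi(s,a)=\bE^\pi_{s,a}\big[e^{-\lambda G}\big],\qquad
X^*(s,a)=\inf_{\pi\in\Pi}X_\pi(s,a),\qquad
Q^D_*=-\tfrac1\lambda\ln X^*.
\]
Here the process starts at $(s,a)$ and $\pi$ acts from time $1$. We write $X_\pi(s)$ when $\pi$ also chooses $a_0$. A policy $\pi$ is \emph{$\eps$-optimal} if $X_\pi(s)\le e^{\lambda\eps}\min_aX^*(s,a)$ for all $s$. Equivalently, its certainty equivalent $-\lambda^{-1}\ln X_\pi(s)$ is within $\eps$ of the best possible. Our bounds involve
\begin{equation}\label{e:const}
H=\frac1{1-\gamma},\quad \Lambda=\lambda\gamma H,\quad \kappa=1-e^{-\Lambda},\quad
h=\left\lceil\frac{H}{1+\Lambda}\right\rceil,\quad \Gamma=h\sinh^2\frac\Lambda2 .
\end{equation}

The Porteus operator is $F(x)=e^{-\lambda r}\,\cP\big([\min_ax(\cdot,a)]^\gamma\big)$. \citet{thoppe} prove that $F$ has a unique positive fixed point $x^*$, and that a stationary policy $\pi^*$ with $\pi^*(s)\in\arg\min_ax^*(s,a)$ satisfies $X_{\pi^*}\preceq x^*$. Our first result determines how loose this bound can be.

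\begin{theorem}[\textbf{\textit{Sharp two-sided comparison}}]\label{thm:gap}
For every MDP and every $\lambda>0$,
\begin{equation}\label{e:gap}
X^*\preceq X_{\pi^*}\preceq x^*\preceq\exp\left(\frac{\lambda\gamma^2}{1-\gamma^2}\right)X^*.
\end{equation}
In particular, $\pi^*$ is $\gamma^2/(1-\gamma^2)$-optimal. Conversely, for every $\gamma$ and every $\eps<\gamma^2/(1-\gamma^2)$, there are $\lambda>0$ and an MDP in which $\pi^*$ is not $\eps$-optimal.
\end{theorem}

\subsection{Illustrative Example: The surrogate can lose half the return range}\label{s:example}
The following MDP proves the converse statement. At the initial state $s$, two actions, $\mathrm{safe}$ and $\mathrm{risk}$, both give reward $0$. In all other states the choice of action has no effect. The $\mathrm{safe}$ action leads to an absorbing state with reward $1/(1+\gamma)$, so
\[
x^*(s,\mathrm{safe})=X^*(s,\mathrm{safe})=e^{-\lambda\gamma/(1-\gamma^2)}.
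\]
The $\mathrm{risk}$ action leads through layers $t=1,\dots,T$ and then to an absorbing state with reward $0$. Layer $t$ has a bad state with reward $0$ and a good state with reward $1$. Independently of the past, the bad state is entered with probability $e^{-\lambda\gamma^t}$.

Keeping only the bad successors in $x^*=F(x^*)$ gives
\[
x^*(s,\mathrm{risk})\ge\prod_{t=1}^T\big(e^{-\lambda\gamma^t}\big)^{\gamma^{t-1}}>e^{-\lambda\gamma/(1-\gamma^2)}.
\]
Hence $\pi^*$ chooses $\mathrm{safe}$. By independence, however, $X^*(s,\mathrm{risk})\le\prod_{t=1}^T2e^{-\lambda\gamma^t}$. The loss of $\pi^*$ in certainty equivalent is thus at least
\[
\sum_{t=1}^T\gamma^t-\frac{\gamma}{1-\gamma^2}-\frac{T\ln2}{\lambda}.
\]
This tends to $\gamma^2/(1-\gamma^2)$ as $\lambda\to\infty$ and then $T\to\infty$. The better policy here is itself stationary, so the loss is due to the surrogate alone.

\section{A model-free algorithm for optimizing direct exponential utility}\label{s:alg}
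The example shows that a consistent method must follow the changing risk level. Let $c_k(s,a)=e^{-\lambda\gamma^kr(s,a)}$. We approximate the backward recursion
\begin{equation}\label{e:recursion}
y_K\equiv1,\qquad u_{k+1}(s)=\min_ac_{k+1}(s,a)\,y_{k+1}(s,a),\qquad y_k=\cP u_{k+1}\quad(0\le k<K),
\end{equation}
for which $c_0y_0\to X^*$ as $K\to\infty$. Estimating each level from its own samples would multiply the sample cost by the number of levels. We instead share one large batch among all levels, and use small fresh batches only for corrections.

The data are transitions $(s_n,a_n,s'_n)_{n\ge0}$. Let $\cF_n$ be the $\sigma$-field generated by the first $n$ of them. Given $\cF_n$ and $(s_n,a_n)$, the state $s_n'$ has law $\cP(\cdot|s_n,a_n)$. This covers a single trajectory under any behavior policy, where $s_{n+1}=s_n'$, as well as i.i.d.\ sampling and generative models.

\subsection{Fixed-budget algorithm}
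A \emph{run} takes a budget $N\ge3$ and a confidence level $\delta\in(0,1)$, and sets
\begin{gather*}
K=\lceil H\ln((1+\Lambda)N)\rceil,\qquad I=\min\{i\ge1:4^i\ge(i+1)K\},\\
g=\left\lceil8\ln\frac{2SAK(I+1)}\delta\right\rceil,\qquad b=\left\lceil\frac N{4^Ig}\right\rceil,\qquad
\eta=4\kappa\sqrt{\frac{gK}N},\qquad \xi=14\sqrt{\frac{g\Gamma}N}.
\end{gather*}
An \emph{$m$-batch} reads new transitions until every pair has been visited $gm$ times. For each pair, the first $gm$ successors are split into $g$ consecutive groups of size $m$. Given $f:\cS\to\bR$, fixed at the start of the batch, $\widehat\cP f(s,a)$ is a median of the $g$ group averages of $f$. Each average is computed online by the Q-learning step $z\leftarrow z+l^{-1}[f(s_n')-z]$, where $l$ counts the visits within the group.

The run performs sweeps $i=0,\dots,I$, starting from the reference functions $\bar u_1=\dots=\bar u_K\equiv0$. Sweep $i$ has three steps.
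\begin{enumerate}[leftmargin=*]
\item From a single $4^ib$-batch, compute $w_k=\widehat\cP\bar u_{k+1}$ for all $0\le k<K$.
\item Set $y_K\equiv1$. For $k=K-1,\dots,0$, form $u_{k+1}$ from $y_{k+1}$ as in \eqref{e:recursion}, take a new $b$-batch, and set
\begin{equation}\label{e:update}
y_k=\clip_{[e^{-\Lambda\gamma^k},\,1]}\Big(w_k+\widehat\cP(u_{k+1}-\bar u_{k+1})\Big).
\end{equation}
\item Replace $\bar u$ by $u$.
\end{enumerate}
After the last sweep, the run returns
\begin{equation}\label{e:output}
\hat x=c_0\min\left\{(\sqrt{y_0}+2\eta)^2,\ \frac{y_0}{1-\xi}\right\},
\end{equation}
where the second term is omitted if $\xi\ge1$. It also returns a deterministic Markov policy $\hat\pi$. In state $s$, this policy minimizes $\hat x(s,\cdot)$ at time $0$ and $c_k(s,\cdot)y_k(s,\cdot)$ at times $k=1,\dots,K$. It keeps its time-$K$ rule thereafter.

\subsection{Anytime algorithm}
The anytime algorithm performs consecutive runs $j=2,3,\dots$ with $N=2^j$ and $\delta=j^{-2}$. Let $(x_n,\pi_n)$ be the output of the last run completed within the first $n$ transitions. The algorithm needs no knowledge of mixing times, visitation probabilities, or a target accuracy.

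\begin{remark}
A run stores $O(SAKg)=\widetilde O(SAH)$ numbers and never estimates a transition probability. A transition costs $O(K)$ operations in step~1 and $O(1)$ in step~2. The algorithms of \citet{thoppe} store only $O(SA)$ numbers. Our extra memory comes mainly from keeping one table per risk level.
\end{remark}

\section{Almost-sure Convergence and Minimax Convergence Rates}
We state the asymptotic guarantee first, then the finite-time bounds behind it, and finally the lower bound.

\subsection{Analysis of our anytime method}
\begin{assumption}[\textbf{\textit{Infinite visitation}}]\label{a:inf}
Almost surely, every state-action pair is visited infinitely often.
\end{assumption}

A rate in terms of the number of transitions needs a quantitative version of this condition.

\begin{assumption}[\textbf{\textit{Uniform exploration}}]\label{a:unif}
There are an integer $\tau\ge1$ and a number $\nu>0$ such that, for all $n$ and $(s,a)$,
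\[
\frac1\tau\sum_{t=n}^{n+\tau-1}\bP\big((s_t,a_t)=(s,a)\mid\cF_n\big)\ge\nu\qquad\text{a.s.}
\]
\end{assumption}

Assumption~\ref{a:unif} implies Assumption~\ref{a:inf}; see Lemma~\ref{l:length}. It holds with $\tau=1$ under i.i.d.\ sampling with full support. By Ces\`aro convergence, it also holds for any irreducible state-action chain, periodic or not, with $\nu$ equal to half the smallest stationary probability.

\begin{theorem}[\textbf{\textit{Asymptotic convergence to the direct optimum}}]\label{thm:as}
Under Assumption~\ref{a:inf}, almost surely,
\[
X^*\preceq X_{\pi_n}\preceq x_n\ \text{ for all large }n,\qquad\text{and}\qquad x_n\to X^*.
\]
Under Assumption~\ref{a:unif}, we also have, for a universal constant $C_1$,
\[
\limsup_{n\to\infty}\sqrt{\frac{\nu n}{\ln\ln n}}\;d(x_n,X^*)\le C_1\sqrt\Gamma\qquad\text{a.s.}
\]
\end{theorem}

Thus $x_n$ satisfies the same chain of inequalities as $x^*$ in \eqref{e:gap}, with a last factor that tends to one.

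\subsection{Analysis of our fixed-budget method}
Let $L=\ln(SAH(1+\Lambda)N/\delta)$. Then $K\le2HL$ and $g=O(\ln(SAHL/\delta))$.

\begin{theorem}[\textbf{\textit{Finite-time rates}}]\label{thm:rate}
There is a universal constant $C_0$ with the following property. Let Assumption~\ref{a:inf} hold and let $N\ge C_0H^2L^8$. Then a run uses at most $5N$ successors of each pair. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[leftmargin=*]
\item $X^*\preceq X_{\hat\pi}\preceq\hat x$.
\item $\sqrt{\hat x}\preceq\sqrt{X^*}+16\,\kappa\, e^{-\lambda r/2}\sqrt{gK/N}$.
\item If $N\ge784\,g\Gamma$, then $d(\hat x,X^*)\le42\sqrt{g\Gamma/N}$.
\end{enumerate}
Under Assumption~\ref{a:unif}, with probability at least $1-\delta$, the run ends within $(10N+O(\tau HL^3))/\nu$ transitions.
\end{theorem}

\begin{remark}
Statement~2 gives $\|\sqrt{\hat x}-\sqrt{X^*}\|_\infty=\widetilde O(\sqrt{H/N})$, with no exponential constant. Exponentials enter only on passing to certainty equivalents. The error at $(s,a)$ is then at most $\frac2\lambda\ln\big(1+4\eta\, e^{\lambda Q_*^D(s,a)/2}\big)$. The exponent is therefore set by the optimal value of that pair, which can be much smaller than $H$.
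\end{remark}

To express these bounds as a sample complexity, define
\[
N_\eps=\frac{\Gamma}{\sinh^2(\lambda\eps/2)}
=\left\lceil\frac{H}{1+\lambda\gamma H}\right\rceil\frac{\sinh^2(\lambda\gamma H/2)}{\sinh^2(\lambda\eps/2)}.
\]

\begin{corollary}[\textbf{\textit{Sample complexity}}]\label{c:sample}
In the setting of Theorem~\ref{thm:rate}, suppose that either
\[
\text{(i) }\ \lambda\eps\le1\text{ and }N\ge500\,gN_\eps,\qquad\text{or}\qquad
\text{(ii) }\ N\ge1024\,(gK/h)N_\eps .
\]
Then, with probability at least $1-\delta$, the policy $\hat\pi$ is $\eps$-optimal and $\|-\lambda^{-1}\ln\hat x-Q_*^D\|_\infty\le\eps$. For $\eps\le\gamma H/2$, it therefore suffices to have
\[
\widetilde O\big(SA(N_\eps+H^2)\big)\qquad\text{or}\qquad\widetilde O\big((N_\eps+H^2+\tau H)/\nu\big)
\]
transitions, with a generative model or under Assumption~\ref{a:unif}, respectively. Here $\widetilde O$ hides a fixed power of $\ln(SAHN_\eps/\delta)$.
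\end{corollary}

\subsection{Minimax optimality}
The next result applies to all algorithms, including model-based ones that choose their queries adaptively.

\begin{theorem}[\textbf{\textit{Lower bound}}]\label{thm:lower}
Let $S,A\ge2$, $\gamma\in(0,1)$, $\lambda>0$, $0<\delta\le1/8$, and $0<\eps\le\gamma H/2400$. Consider an algorithm with a generative model. Suppose that, on every MDP with $S$ states and $A$ actions, it stops almost surely and returns an $\eps$-optimal policy with probability at least $1-\delta$. Then, on some such MDP, its expected number of samples is at least
\[
C_2\,\frac{SA\,N_\eps}{1+\lambda\eps}\ln\frac1\delta,
\]
where $C_2>0$ is universal. The same bound holds for estimating $Q_*^D$ within $\eps/2$ in the sup norm.
\end{theorem}

For $\eps\le\gamma H/2$, we have $N_\eps\ge4\cosh^2(\Lambda/4)\ge e^{\Lambda/2}$, and hence
\begin{equation}\label{e:loglambda}
\lambda\eps\le\Lambda/2\le\ln N_\eps .
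\end{equation}
The factor $1+\lambda\eps$ is thus logarithmic. In the range of Theorem~\ref{thm:lower}, the minimax sample complexity of policy learning is therefore $\widetilde\Theta(SAN_\eps)$ whenever $N_\eps\ge H^2$. If $\Lambda\ge4\ln H$, this covers every $\eps$ in that range. For $\lambda\eps\le1$, the leading terms of the two bounds differ only in that $g$ replaces $\ln(1/\delta)$, so the prefactor $h$ is also sharp up to this logarithm. As $\lambda\to0$, $N_\eps$ tends to $\lceil H\rceil\gamma^2H^2/\eps^2$, in agreement with the risk-neutral rate of \citet{azar}.

\section{Outline of the Proofs}
We describe the main steps here. Complete proofs are in the appendix.

\subsection{Comparison with the surrogate}
The fixed point $x^*$ defines an exponentially tilted kernel. The Porteus value discounts the log-likelihood ratios of this tilt, whereas Jensen's inequality for the direct value counts them without discount. Stopping the tilt at an independent geometric time turns the second sum into the first. Doing so changes the expected return by at most $\gamma^2/(1-\gamma^2)$.

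\subsection{Variance-reduced analysis}
The error of a sweep is bounded by its Bellman residuals, summed along the trajectories of two policies. With median-of-means estimates, each residual is bounded by standard deviations alone. This matters because the range term in Bernstein's inequality is too large relative to values as small as $e^{-\Lambda}$.

The leading term sums the conditional standard deviations of the Doob martingale of the exponentiated return. Relative to its current value, the fluctuation left in this martingale at time $t$ is at most $\sinh(\Lambda\gamma^t/2)$. This quantity decays over about $h$ steps, which yields the factor $\sqrt\Gamma$.

The correction terms involve the difference between the iterate and the value of a nearly optimal policy. We write this difference as the difference of two nonnegative supermartingales, each dominated by the square root of a martingale. A maximal-type inequality then shows that $K$ correction errors accumulate like $\sqrt K$. As a result, correction batches with $\widetilde O(H)$ samples per pair halve the square-root error bound in each sweep, however large $\lambda$ is.

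\subsection{Lower bound}
The hard instances pay reward $1$ until a rare transition leads to an absorbing state with reward $0$. Its probability, of order $e^{-\Lambda}/h$, is small enough to be hard to estimate and large enough to affect the utility. We show that no policy, even a history-dependent one, is $\eps$-optimal for two different choices of the safest action.

\section{Conclusions}
We showed that discounted exponential utility can be optimized over all policies by a model-free method, so that the bias of the Porteus surrogate, which can reach $\gamma^2/(1-\gamma^2)$, is avoidable. The method converges almost surely under infinite visitation and certifies the policy that it returns. Its sample complexity is minimax optimal up to logarithms when $N_\eps\ge H^2$ and $\eps\le\gamma H/2400$. Our bounds do not match when $N_\eps$ is much smaller than $H^2$, which within this range requires $\Lambda<4\ln H$. Closing that gap, reducing the memory to $\widetilde O(SA)$, and allowing function approximation are left for future work.

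\clearpage
\appendix

\section{Structural Properties of the Direct Objective}

\subsection{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
The first inequality in \eqref{e:gap} holds by definition, and the second is the result of \citet{thoppe} quoted above. For the third, let $v(s)=\min_ax^*(s,a)$ and define
\[
\widetilde\cP(s'|s,a)=\frac{\cP(s'|s,a)\,v(s')^\gamma}{\cP(v^\gamma)(s,a)}.
\]
This kernel has the same support as $\cP$. Since $x^*=F(x^*)$,
\[
\ell_t:=\ln\frac{\widetilde\cP(s_{t+1}|s_t,a_t)}{\cP(s_{t+1}|s_t,a_t)}
=\gamma\ln v(s_{t+1})-\ln x^*(s_t,a_t)-\lambda r(s_t,a_t).
\]
The $\ell_t$ are uniformly bounded. Using $v(s_{t+1})\le x^*(s_{t+1},a_{t+1})$ and telescoping gives, on every path,
\begin{equation}\label{e:telescope}
\lambda G+\sum_{t\ge0}\gamma^t\ell_t\le-\ln x^*(s_0,a_0).
\end{equation}

Fix $\pi\in\Pi$ and an initial pair $(s,a)$. For $1\le m\le\infty$, let $\bE_m$ denote expectation under $\pi$ when the first $m$ transitions follow $\widetilde\cP$ and the others follow $\cP$. The path up to $(s_m,a_m)$ has the same law under $\bE_m$ and $\bE_\infty$. A change of measure and Jensen's inequality therefore give, for finite $m$,
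\[
\ln X_\pi(s,a)=\ln\bE_m\Big[e^{-\lambda G-\sum_{t<m}\ell_t}\Big]
\ge-\bE_\infty\Big[\lambda G+\sum_{t<m}\ell_t\Big]-\lambda\gamma^{m+1}H.
\]
Average over $m\ge1$ with weights $(1-\gamma)\gamma^{m-1}$. The term $\ell_t$ receives total weight $\gamma^t$, and $\gamma^{m+1}H$ averages to $\gamma^2/(1-\gamma^2)$. By \eqref{e:telescope},
\[
\ln X_\pi(s,a)\ge\ln x^*(s,a)-\frac{\lambda\gamma^2}{1-\gamma^2}.
\]
Taking the infimum over $\pi$ proves \eqref{e:gap}. The optimality claim follows because $X_{\pi^*}(s)\le\min_ax^*(s,a)$. The converse was proved in Section~\ref{s:example}.
\end{proof}

\subsection{Truncation and fluctuations of the exponentiated return}
In the rest of this appendix and in Appendix~\ref{s:analysis}, $\pi=(\pi_1,\dots,\pi_K)$ denotes a deterministic Markov policy. Define
\[
Y_K^\pi\equiv1,\qquad U_k^\pi(s)=c_k(s,\pi_k(s))\,Y_k^\pi(s,\pi_k(s)),\qquad Y_k^\pi=\cP U^\pi_{k+1}.
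\]
Let $(Y^*,U^*)$ solve \eqref{e:recursion} exactly, and let $\pi^\circ$ attain the minima there. Backward induction gives $Y^*=Y^{\pi^\circ}\preceq Y^\pi$ and $U^*=U^{\pi^\circ}\preceq U^\pi$. It also shows that $c_0Y_0^*$ is the optimal exponential utility, over all of $\Pi$, of the rewards up to time $K$.

The later rewards contribute between $0$ and $\Lambda\gamma^K$ to $\lambda G$. Moreover,
\[
\Lambda\gamma^K\le\Lambda e^{-K/H}\le\frac{\Lambda}{(1+\Lambda)N}\le\frac\kappa N.
\]
Hence, however $\pi$ is continued after time $K$,
\begin{equation}\label{e:trunc}
X_\pi\preceq c_0Y_0^\pi\qquad\text{and}\qquad e^{-\kappa/N}c_0Y_0^*\preceq X^*.
\end{equation}

Let $\bE^\pi_{k,s,a}$ refer to the process that starts at $(s_k,a_k)=(s,a)$ and then follows $\pi$. Let $\cG_t$ be its history up to $(s_t,a_t)$. For $k\le t\le K$, put
\[
D_t=\prod_{l=k+1}^tc_l(s_l,a_l)\le1,\qquad M_t=D_tY_t^\pi(s_t,a_t).
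\]
Then $M_t=\bE[D_K\mid\cG_t]$ is a martingale, $M_k=Y_k^\pi(s,a)$, and $M_{t+1}=D_tU^\pi_{t+1}(s_{t+1})$.

Write $\sigma(f)(s,a)$ for the standard deviation of $f$ under $\cP(\cdot|s,a)$. For a sequence $f=(f_1,\dots,f_K)$ of functions on $\cS$, define
\[
\Sigma_k^\pi[f](s,a)=\bE^\pi_{k,s,a}\sum_{t=k}^{K-1}D_t\,\sigma(f_{t+1})(s_t,a_t).
\]
Both $\sigma$ and $\Sigma_k^\pi$ are seminorms in $f$ at each pair. Finally, let $\phi_t=\sinh(\Lambda\gamma^t/2)$.

\begin{lemma}[Effective horizon]\label{l:decay}
We have $\sum_{i\ge0}\phi_{ih}\le6\phi_0$.
\end{lemma}
\begin{proof}
Let $z=\Lambda/2$. Since $\gamma^h\le e^{-h/H}\le e^{-1/(1+2z)}$,
\[
\sum_{i\ge1}\phi_{ih}\le\int_0^\infty\sinh\big(ze^{-t/(1+2z)}\big)\,dt=(1+2z)\psi(z),\qquad
\psi(z):=\sum_{l\ge0}\frac{z^{2l+1}}{(2l+1)(2l+1)!}.
\]
Termwise comparison gives $\psi(z)\le\sinh z$ and $z\psi(z)\le2(\cosh z-1)\le2\sinh z$. The sum over $i\ge1$ is thus at most $5\phi_0$.
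\end{proof}

\begin{lemma}[Total fluctuation]\label{l:var}
For every $\pi$ and $k$,
\[
\Sigma_k^\pi[U^\pi]\preceq\kappa\sqrt{KY_k^\pi}\qquad\text{and}\qquad
\Sigma_0^\pi[U^\pi]\preceq6\sqrt\Gamma\,Y_0^\pi.
\]
\end{lemma}
\begin{proof}
As in \citet{essakine}, we use the inequality of \citet{bhatia}: a random variable in $[z,1]$ with mean $\mu$ has variance at most $(1-\mu)(\mu-z)$. For $0<z\le\mu\le1$,
\begin{equation}\label{e:BD}
(1-\mu)(\mu-z)\le(1-z)^2\mu\qquad\text{and}\qquad(1-\mu)(\mu-z)\le\frac{(1-z)^2}{4z}\,\mu^2.
\end{equation}
The first bound follows from $1-\mu\le1-z$ and $\mu-z\le(1-z)\mu$. The second is equivalent to $((1+z)\mu-2z)^2\ge0$.

By definition, $\Sigma_k^\pi[U^\pi]=\bE\sum_{t}\Var(M_{t+1}\mid\cG_t)^{1/2}$. By Cauchy--Schwarz and the orthogonality of martingale increments, this is at most $\sqrt{K\Var(D_K)}$. Since $D_K\in[e^{-\Lambda},1]$, the first bound in \eqref{e:BD} proves the first claim.

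Now take $k=0$. Since $D_K/D_t\in[e^{-\Lambda\gamma^t},1]$, the second bound in \eqref{e:BD} gives $\Var(D_K\mid\cG_t)\le\phi_t^2M_t^2$. For each $i$ with $ih<K$, the preceding argument, applied conditionally on $\cG_{ih}$, yields
\[
\bE\sum_{ih\le t<\min\{(i+1)h,K\}}\Var(M_{t+1}\mid\cG_t)^{1/2}
\le\sqrt h\,\phi_{ih}\,\bE M_{ih}=\sqrt h\,\phi_{ih}\,Y_0^\pi(s,a).
\]
Sum over $i$ and apply Lemma~\ref{l:decay}.
\end{proof}

\section{Analysis for the Variance-Reduced Method}\label{s:analysis}

\subsection{Stability}
This subsection does not involve the data. It shows that small Bellman residuals force both the error and its fluctuations to be small. We begin with a supermartingale inequality. Weighting by a running maximum, as we do in its proof, is a classical device; see \citet{garsia}.

\begin{lemma}[Dominated supermartingales]\label{l:super}
On a finite probability space with filtration $(\cG_t)_{t=0}^T$ and trivial $\cG_0$, let $W$ be a nonnegative supermartingale and $B$ a positive martingale. If $W_t^2\le B_t$ for all $t$, then
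\[
\bE\sum_{t<T}\Var(W_{t+1}\mid\cG_t)^{1/2}\le2\sqrt{TB_0}.
\]
\end{lemma}
\begin{proof}
Let $Z_t=\max_{l\le t}\sqrt{B_l}$. The maximal inequality gives $\bP(Z_T\ge z)\le B_0/z^2$, so $\bE Z_T\le2\sqrt{B_0}$. Put
\[
\Phi_t=\frac{B_t-W_t^2}{Z_t}+2W_t\ge0,\qquad \mu_t=\bE[W_{t+1}\mid\cG_t],\qquad V_t=\Var(W_{t+1}\mid\cG_t).
\]
Since $Z_{t+1}\ge Z_t$ and $B_{t+1}\ge W_{t+1}^2$,
\[
\bE[\Phi_{t+1}\mid\cG_t]\le\frac{B_t-\mu_t^2-V_t}{Z_t}+2\mu_t\le\Phi_t-\frac{V_t}{Z_t}.
\]
The last step holds because $0\le\mu_t\le W_t\le Z_t$ and $z\mapsto2z-z^2/Z_t$ increases on $[0,Z_t]$. Thus $\bE\sum_{t<T}V_t/Z_t\le\Phi_0\le2\sqrt{B_0}$. By Cauchy--Schwarz,
\[
\Big(\bE\sum_{t<T}\sqrt{V_t}\Big)^2\le\Big(\bE\sum_{t<T}Z_t\Big)\Big(\bE\sum_{t<T}\frac{V_t}{Z_t}\Big)\le4TB_0.\qedhere
\]
\end{proof}

A \emph{table} is a sequence $y=(y_0,\dots,y_K)$ of nonnegative functions on $\cS\times\cA$ with $y_K\equiv1$. It determines $u_k(s)=\min_ac_k(s,a)y_k(s,a)$, a greedy policy $\pi^y$ attaining these minima, and residuals $e_k=y_k-\cP u_{k+1}$. Its accumulated residual under $\pi$ is
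\[
R_k^\pi(s,a)=\bE^\pi_{k,s,a}\sum_{t=k}^{K-1}D_t\,|e_t(s_t,a_t)|.
\]
We have $y_k-Y_k^\pi=e_k+\cP(u_{k+1}-U^\pi_{k+1})$. Also, $(u_t-U_t^\pi)(s)\le[c_t(y_t-Y_t^\pi)](s,\pi_t(s))$, with equality for $\pi=\pi^y$. Backward induction therefore gives
\begin{equation}\label{e:sim}
Y_k^{\pi^y}-R_k^{\pi^y}\preceq y_k\preceq Y_k^*+R_k^{\pi^\circ}.
\end{equation}

For $\zeta>0$, let $\omega_\zeta(z)=\zeta\sqrt z+\zeta^2$, and define the nearly optimal policies
\[
\cN_k(\zeta)=\big\{\pi:\ \sqrt{U_t^\pi}\preceq\sqrt{U_t^*}+3\zeta\ \text{ for all }k<t\le K\big\}.
\]
These sets contain $\pi^\circ$ and grow with both $k$ and $\zeta$. We call a table \emph{$(\zeta,k)$-accurate} if
\[
R_t^\pi\preceq\omega_\zeta(Y_t^\pi)\qquad\text{for all }k\le t\le K\text{ and all }\pi\in\cN_t(\zeta).
\]
Every table is $(\zeta,K)$-accurate, since $R_K^\pi=0$.

\begin{lemma}[Square-root error]\label{l:sqrt}
Let $y$ be $(\zeta,k)$-accurate and let $k\le t\le K$. Then $\pi^y\in\cN_t(\zeta)$ and
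\begin{align}
\sqrt{Y_t^{\pi^y}}-2\zeta&\preceq\sqrt{y_t}\preceq\sqrt{Y_t^*}+\zeta,\label{e:sqrty}\\
\sqrt{U_t^{\pi^y}}-2\zeta&\preceq\sqrt{u_t}\preceq\sqrt{U_t^*}+\zeta\qquad(t\ge1).\label{e:sqrtu}
\end{align}
\end{lemma}
\begin{proof}
We use downward induction on $t$. Inequality \eqref{e:sqrtu} at the levels above $t$ gives $\pi^y\in\cN_t(\zeta)$; for $t=K$ there is nothing to check. Accuracy and \eqref{e:sim} then give
\[
Y_t^{\pi^y}-\omega_\zeta(Y_t^{\pi^y})\preceq y_t\preceq Y_t^*+\omega_\zeta(Y_t^*).
\]
For $z\ge0$, we have $z+\omega_\zeta(z)\le(\sqrt z+\zeta)^2$. For $\sqrt z\ge2\zeta$, we also have $z-\omega_\zeta(z)\ge(\sqrt z-2\zeta)^2$. Since $y_t\succeq0$, this proves \eqref{e:sqrty}. To obtain \eqref{e:sqrtu}, multiply \eqref{e:sqrty} by $\sqrt{c_t}\preceq1$. Then evaluate the left inequality at the action $\pi_t^y(s)$ and the right one at $\pi_t^\circ(s)$.
\end{proof}

\begin{lemma}[Fluctuation of the error]\label{l:fluct}
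Let $k<K$, let $y$ be $(\zeta,k+1)$-accurate, and let $\pi\in\cN_k(\zeta)$. Then
\[
\Sigma_k^\pi[u-U^\pi]\preceq25\sqrt K\,\omega_\zeta(Y_k^\pi).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Decomposition.} For $k<t\le K$, define
\[
p_t(s)=[c_tR_t^\pi](s,\pi_t(s)),\qquad q_t=p_t+U_t^\pi-u_t,
\]
so that $u_t-U_t^\pi=p_t-q_t$. For $t<K$, with the right sides evaluated at $(s,\pi_t(s))$,
\[
p_t(s)=c_t(|e_t|+\cP p_{t+1}),\qquad U_t^\pi(s)=c_t\cP U_{t+1}^\pi,\qquad u_t(s)\le c_t(e_t+\cP u_{t+1}).
\]
Hence $p_t(s)\ge c_t\cP p_{t+1}$ and $q_t(s)\ge c_t\cP q_{t+1}$. Since $p_K=0$ and $q_K=U_K^\pi-u_K\succeq0$, both sequences are nonnegative.

\textbf{Step 2: Domination.} For $t>k$, we have $\pi\in\cN_t(\zeta)$. Accuracy and $c_t\preceq1$ thus give $p_t\preceq\omega_\zeta(U_t^\pi)$. By the definition of $\cN_k(\zeta)$ and \eqref{e:sqrtu},
\[
\sqrt{U_t^\pi}\preceq\sqrt{U_t^*}+3\zeta\preceq\sqrt{U_t^{\pi^y}}+3\zeta\preceq\sqrt{u_t}+5\zeta.
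\]
This implies $U_t^\pi-u_t\preceq10\zeta\sqrt{U_t^\pi}$, and hence $q_t\preceq\zeta(11\sqrt{U_t^\pi}+\zeta)$. By Cauchy--Schwarz,
\[
p_t^2\preceq2\zeta^2(U_t^\pi+\zeta^2),\qquad q_t^2\preceq122\,\zeta^2(U_t^\pi+\zeta^2).
\]

\textbf{Step 3: Summation.} Under $\bE^\pi_{k,s,a}$, put $W_t=D_{t-1}q_t(s_t)$ for $t>k$, and $W_k=\bE W_{k+1}$. By Step~1, $W$ is a nonnegative supermartingale. By Step~2 and $D_{t-1}\le1$, we have $W_t^2\le122\,\zeta^2(M_t+\zeta^2)$ for $t>k$. Jensen's inequality extends this to $t=k$. Since $\Var(W_{t+1}\mid\cG_t)^{1/2}=D_t\,\sigma(q_{t+1})(s_t,a_t)$, Lemma~\ref{l:super} gives
\[
\Sigma_k^\pi[q]\preceq2\zeta\sqrt{122K(Y_k^\pi+\zeta^2)}\preceq2\sqrt{122K}\,\omega_\zeta(Y_k^\pi).
\]
The same argument gives $\Sigma_k^\pi[p]\preceq2\sqrt{2K}\,\omega_\zeta(Y_k^\pi)$. The claim follows from $2(\sqrt{122}+\sqrt2)<25$.
\end{proof}

\subsection{Convergence Rates}
We analyze a run with $N\ge C_0H^2L^8$ that starts at an almost surely finite stopping time. Define
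\[
\beta=2^{I+1}\sqrt{g/N},\qquad \alpha_i=2^{-i}\beta,\qquad \eta_i=2\kappa\sqrt K\,\alpha_i,\qquad \rho=225\beta\sqrt K.
\]
Note that $\alpha_I=2\sqrt{g/N}$ and $\eta_I=\eta$.

We first record the sizes of the parameters. Since $N\ge3$, we have $L\ge1$ and $h\le K\le2HL$. Minimality of $I$ gives $4^{I-1}\le IK\le2^{I-1}K$. Thus $I\le1+\log_2K=O(L)$ and $4^I=O(HL^2)$. Also, $g=O(\ln(SAHL/\delta))=O(L)$. It follows that $\rho^2=450^2\cdot4^IgK/N=O(H^2L^4/N)$, with a universal implied constant. We fix $C_0$ large enough that
\begin{equation}\label{e:rho}
\rho\le\frac1{28L^2}.
\end{equation}
In particular, $4^Ig\le N$. The number of successors used per pair is therefore
\begin{equation}\label{e:count}
gb\Big(\sum_{i=0}^I4^i+(I+1)K\Big)\le\frac73\,4^Igb\le\frac73(N+4^Ig)\le5N.
\end{equation}

\begin{lemma}[Residual bounds]\label{l:mom}
Under Assumption~\ref{a:inf}, there is an event $\cE$ of probability at least $1-\delta$ on which, in every sweep $i$ and for every $k<K$,
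\begin{equation}\label{e:resid}
|e_k|\preceq\alpha_i\,\sigma(\bar u_{k+1})+\beta\,\sigma(u_{k+1}-\bar u_{k+1}).
\end{equation}
\end{lemma}
\begin{proof}
Fix an $m$-batch and a pair $(s,a)$, and condition on the history at the start of the batch. The successive visit times to $(s,a)$ are almost surely finite. At each of them, the successor has law $\cP(\cdot|s,a)$ given the past. These successors are therefore i.i.d.

Let $f$ be fixed at the start of the batch. By Chebyshev's inequality, a group average differs from $\cP f(s,a)$ by more than $2\sigma(f)(s,a)/\sqrt m$ with probability at most $1/4$. A median can do so only if at least half the groups do. By Hoeffding's inequality, this has probability at most $e^{-g/8}$.

A run forms $2SAK(I+1)$ estimates. Let $\cE$ be the event that none of them fails; then $\bP(\cE)\ge1-\delta$. Since $2/\sqrt{4^ib}\le\alpha_i$ and $2/\sqrt b\le\beta$, inequality \eqref{e:resid} holds on $\cE$ before clipping. Finally, $\lambda\gamma^{k+1}+\Lambda\gamma^{k+1}=\Lambda\gamma^k$, so $u_{k+1}$ and $\cP u_{k+1}$ take values in $[e^{-\Lambda\gamma^k},1]$. Hence the clipping in \eqref{e:update} cannot increase $|e_k|$.
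\end{proof}

\begin{proposition}[Each sweep halves the error bound]\label{p:sweep}
On $\cE$, the table of sweep $i$ is $(\eta_i,0)$-accurate. Moreover, for all $k<K$ and $\pi\in\cN_k(\eta_i)$,
\begin{equation}\label{e:key}
R_k^\pi\preceq\alpha_i\,\Sigma_k^\pi[U^\pi]+\rho\,\omega_{\eta_i}(Y_k^\pi).
\end{equation}
\end{proposition}
\begin{proof}
Fix an outcome in $\cE$. The argument is deterministic from here on, so it also covers policies that depend on the data. We use induction on $i$ and, within sweep $i$, downward induction on $k$. Suppose that the table is $(\eta_i,k+1)$-accurate, and let $\pi\in\cN_k(\eta_i)$. Lemma~\ref{l:fluct} gives
\[
\Sigma_k^\pi[u-U^\pi]\preceq25\sqrt K\,\omega_{\eta_i}(Y_k^\pi).
\]

If $i=0$, then $\bar u=0$ and $\alpha_0=\beta$. So \eqref{e:resid} gives $R_k^\pi\preceq\alpha_0\Sigma_k^\pi[U^\pi]+\beta\Sigma_k^\pi[u-U^\pi]$, which implies \eqref{e:key}.

If $i\ge1$, then $\bar u$ comes from a $(2\eta_i,0)$-accurate table. Since $\pi\in\cN_k(2\eta_i)$ and $\omega_{2\eta_i}\le4\omega_{\eta_i}$, Lemma~\ref{l:fluct} also gives
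\[
\Sigma_k^\pi[\bar u-U^\pi]\preceq100\sqrt K\,\omega_{\eta_i}(Y_k^\pi).
\]
By \eqref{e:resid} and the triangle inequality,
\[
R_k^\pi\preceq\alpha_i\Sigma_k^\pi[U^\pi]+(\alpha_i+\beta)\Sigma_k^\pi[\bar u-U^\pi]+\beta\Sigma_k^\pi[u-U^\pi].
\]
As $\alpha_i\le\beta$, this again implies \eqref{e:key}.

By Lemma~\ref{l:var}, the first term in \eqref{e:key} is at most $\frac12\eta_i\sqrt{Y_k^\pi}$. Since $\rho\le\frac12$, we get $R_k^\pi\preceq\omega_{\eta_i}(Y_k^\pi)$. The table is thus $(\eta_i,k)$-accurate, which closes both inductions.
\end{proof}

\begin{lemma}[Length of a run]\label{l:length}
Assumption~\ref{a:unif} implies Assumption~\ref{a:inf}. It also implies that, with probability at least $1-\delta$, the run reads at most $(10N+2K(I+1)g\tau)/\nu$ transitions.
\end{lemma}
\begin{proof}
Assumption~\ref{a:unif} extends to finite stopping times by conditioning on their values. Fix a pair and such a stopping time, and divide the subsequent transitions into windows of length $\tau$. Let $z_l\in[0,1]$ be the fraction of window $l$ spent at the pair. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-z_l}$ given the past is at most $e^{-\nu/2}$. Markov's inequality gives
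\[
\bP(\text{fewer than $gm$ visits in $T$ windows})\le e^{gm/\tau-T\nu/2}.
\]
Letting $T\to\infty$ for each $m$ proves Assumption~\ref{a:inf}.

For an $m$-batch, take $T=\lceil\frac2\nu(\frac{gm}\tau+\frac g8)\rceil$. The probability above is then at most $e^{-g/8}$. Also, $T\tau\le(2gm+g\tau)/\nu$, because $\nu\le1$ and $g\ge2$. There are $(K+1)(I+1)\le2K(I+1)$ batches. A union bound over batches and pairs, together with \eqref{e:count}, proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
The claims about sample counts follow from \eqref{e:count} and Lemma~\ref{l:length}. Work on $\cE$, and let $y$ be the final table. It is $(\eta,0)$-accurate, and $\hat\pi$ agrees with $\pi^y$ at times $1,\dots,K$. Lemma~\ref{l:sqrt} gives $\pi^y\in\cN_0(\eta)$ and
\begin{equation}\label{e:final1}
\sqrt{Y_0^{\pi^y}}\preceq\sqrt{y_0}+2\eta\preceq\sqrt{Y_0^*}+3\eta.
\end{equation}

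We next show that, if $\xi<1$, then
\begin{equation}\label{e:final2}
(1-\xi)Y_0^{\pi^y}\preceq y_0\preceq(1+\xi)Y_0^*.
\end{equation}
The condition $\xi<1$ implies $e^\Lambda\le4\phi_0^2+2\le N/49+2\le N$. Hence $\Lambda\le L$ and
\[
1\le K/h\le2L(1+\Lambda)\le4L^2.
\]
Since $\kappa e^{\Lambda/2}=2\phi_0$, the number $z=\eta e^{\Lambda/2}$ equals $\frac47\xi\sqrt{K/h}$. Thus $z+z^2\le\xi K/h\le4L^2\xi$. As $Y_0^\pi\succeq e^{-\Lambda}$, we have $\omega_\eta(Y_0^\pi)\preceq(z+z^2)Y_0^\pi$. For $\pi\in\cN_0(\eta)$, combining \eqref{e:key}, Lemma~\ref{l:var}, and \eqref{e:rho} now gives
\[
R_0^\pi\preceq\big(6\alpha_I\sqrt\Gamma+4\rho L^2\xi\big)Y_0^\pi\preceq\big(\tfrac67\xi+\tfrac17\xi\big)Y_0^\pi=\xi Y_0^\pi.
\]
Applying this to $\pi^y$ and $\pi^\circ$ in \eqref{e:sim} proves \eqref{e:final2}.

\emph{Statement 1.} The left inequalities in \eqref{e:final1} and \eqref{e:final2} show that $c_0Y_0^{\pi^y}\preceq\hat x$. Now apply \eqref{e:trunc}.

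\emph{Statement 2.} By \eqref{e:output} and \eqref{e:final1}, $\sqrt{\hat x}\preceq\sqrt{c_0Y_0^*}+3\eta\sqrt{c_0}$. By \eqref{e:trunc} and $Y_0^*\preceq1$,
\[
\sqrt{c_0Y_0^*}-\sqrt{X^*}\preceq\big(1-e^{-\kappa/(2N)}\big)\sqrt{c_0}\preceq\eta\sqrt{c_0}.
\]
Hence $\sqrt{\hat x}\preceq\sqrt{X^*}+4\eta\sqrt{c_0}$, as claimed.

\emph{Statement 3.} Here $\xi\le1/2$. By \eqref{e:output}, \eqref{e:final2}, \eqref{e:trunc}, and Statement~1,
\[
d(\hat x,X^*)\le\ln\frac{1+\xi}{1-\xi}+\frac\kappa N\le2\xi\ln3+\frac\xi7\le3\xi.
\]
The second inequality uses convexity on $[0,1/2]$ and $\kappa\le2\sqrt\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:sample}}]
Work on the event of Theorem~\ref{thm:rate}. It suffices to show that $\hat x\preceq e^{\lambda\eps}X^*$, because $X^*\preceq\hat x$ and $X_{\hat\pi}(s)\le\min_a\hat x(s,a)$.

In case (i), $\sinh(\lambda\eps/2)\le0.53\,\lambda\eps$. So $3\xi\le42\sinh(\lambda\eps/2)/\sqrt{500}\le\lambda\eps\le1$, and Statement~3 applies. In case (ii), Statement~2 and $X^*\succeq e^{-\Lambda}c_0$ give
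\[
\sqrt{\hat x/X^*}\preceq1+32\phi_0\sqrt{gK/N}\le1+\sinh(\lambda\eps/2)\le e^{\lambda\eps/2}.
\]

Finally, $gK/h=O(L^2(1+\Lambda))$, and $\Lambda\le2\ln N_\eps$ by \eqref{e:loglambda} when $\eps\le\gamma H/2$. Hence some $N=\widetilde O(N_\eps+H^2)$ satisfies both (ii) and $N\ge C_0H^2L^8$. With a generative model, querying the pairs cyclically uses at most $5SAN$ samples. Under Assumption~\ref{a:unif}, run the algorithm with $\delta/2$ and apply Lemma~\ref{l:length}.
\end{proof}

\subsection{Asymptotic Convergence}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:as}}]
Under Assumption~\ref{a:inf}, every run ends almost surely. In run $j$, as $j\to\infty$, we have $L=O(j)$, $K=\Theta(j)$, $I=O(\ln j)$, and $g=(24+o(1))\ln j$. Thus $N=2^j$ satisfies both sample-size conditions of Theorem~\ref{thm:rate} for large $j$. Since $\sum_jj^{-2}<\infty$, the Borel--Cantelli lemma shows that, almost surely, all but finitely many runs satisfy
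\[
X^*\preceq X_{\hat\pi}\preceq\hat x\qquad\text{and}\qquad d(\hat x,X^*)\le210\sqrt{\Gamma\,2^{-j}\ln j}.
\]
This proves the first claim.

Under Assumption~\ref{a:unif}, Lemma~\ref{l:length} and the Borel--Cantelli lemma show that, almost surely, run $j$ reads at most $(10+o(1))2^j/\nu$ transitions. It always reads at least $4^Igb\ge2^j$. If $j$ is the last run completed by time $n$, summing over the runs up to $j+1$ gives
\[
2^j\le n\le(40+o(1))\,2^j/\nu.
\]
Substituting these bounds proves the second claim with $C_1=210\sqrt{40}$.
\end{proof}

\section{Analysis for the Lower Bound}

\paragraph{Construction of the MDPs.}
One state is absorbing, with reward $0$. In each of the other $S-1$ states, which we call live, every action gives reward $1$. It moves to the absorbing state with some failure probability and otherwise leaves the state unchanged. Put
\[
J=h(e^\Lambda-1),\qquad p_1=\frac{e^{-\Lambda}}{4h},\qquad p_0=p_1+\frac{600(e^{\lambda\eps}-1)}J.
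\]
Since $\lambda\eps\le\Lambda/2400$, convexity gives $e^{\lambda\eps}-1\le(e^\Lambda-1)/2400$. Hence $p_1<p_0\le1/(2h)$. In $\cM_0$, every failure probability is $p_0$. For a live state $s$, the MDP $\cM_{s,a}$ is the same except that $(s,a)$ fails with probability $p_1$.

Start in a live state, and let $T\in\{0,1,\dots\}$ be the last time spent there. Then $e^{\lambda H}e^{-\lambda G}=e^{\Lambda\gamma^T}$. With $\Delta_t=e^{\Lambda\gamma^t}-e^{\Lambda\gamma^{t+1}}>0$, every policy therefore satisfies
\begin{equation}\label{e:hazard}
e^{\lambda H}X_\pi(s)=1+\sum_{t\ge0}\Delta_t\,\bP(T\le t).
\end{equation}
For a constant failure probability $z$, the right side equals
\[
f(z):=1+\sum_{t\ge0}\Delta_t\big(1-(1-z)^{t+1}\big).
\]
By \eqref{e:hazard}, always choosing $a$ is optimal from $s$ in $\cM_{s,a}$. So $X^*(s,a)=\min_{a'}X^*(s,a')=e^{-\lambda H}f(p_1)$ in $\cM_{s,a}$, while $X^*(s,a)=e^{-\lambda H}f(p_0)$ in $\cM_0$.

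\begin{lemma}[Separation of values]\label{l:sep}
We have $f(p_0)+f(p_1)>2e^{\lambda\eps}f(p_1)$. In particular, $f(p_0)>e^{\lambda\eps}f(p_1)$.
\end{lemma}
\begin{proof}
We have $f'(z)=\sum_t(t+1)\Delta_t(1-z)^t$. Summation by parts and Lemma~\ref{l:decay} give
\[
f'(z)\le\sum_{t\ge0}\big(e^{\Lambda\gamma^t}-1\big)\le2e^{\Lambda/2}\sum_{t\ge0}\phi_t\le12he^{\Lambda/2}\phi_0=6J.
\]
Hence $f(p_1)\le1+6Jp_1\le5/2$.

For a lower bound on $f'$, let $z\le1/(2h)$ and $0\le t\le(h-1)/2$. Then $(1-z)^t\ge3/4$ and $\gamma^t\ge1-t/H\ge1-\frac1{2(1+\Lambda)}$. Consequently,
\[
\Delta_t=e^{\Lambda\gamma^t}\big(1-e^{-\Lambda\gamma^t/H}\big)\ge e^{\Lambda-1/2}\big(1-e^{-\Lambda/(2H)}\big).
\]
Since $h\Lambda/H\ge\Lambda/(1+\Lambda)\ge\kappa/2$, we also have
\[
h\big(1-e^{-\Lambda/(2H)}\big)\ge1-e^{-h\Lambda/(2H)}\ge1-e^{-\kappa/4}\ge\kappa/5.
\]
The sum of $t+1$ over these $t$ is at least $h^2/8$. Therefore,
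\[
f'(z)\ge\frac34\cdot\frac{h^2}8\cdot\frac{e^{\Lambda-1/2}\kappa}{5h}\ge\frac J{100}.
\]
It follows that $f(p_0)-f(p_1)\ge6(e^{\lambda\eps}-1)>2(e^{\lambda\eps}-1)f(p_1)$, which is the claim.
\end{proof}

\begin{lemma}[Separation of policies]\label{l:pol}
For a live state $s$ and $a\ne a'$, no policy in $\Pi$ is $\eps$-optimal in both $\cM_{s,a}$ and $\cM_{s,a'}$.
\end{lemma}
\begin{proof}
Until absorption, the history from $s$ is determined by the actions taken. A policy therefore acts as a mixture of fixed action sequences, with a mixing law that does not depend on the MDP. Fix one sequence, and suppose that its first $t+1$ entries contain $l$ copies of $a$ and $l'$ copies of $a'$. Let $\theta=(1-p_1)/(1-p_0)>1$. The probabilities of $\{T>t\}$ in the two MDPs sum to
\[
(1-p_0)^{t+1}\big(\theta^l+\theta^{l'}\big)\le(1-p_0)^{t+1}\big(1+\theta^{l+l'}\big)\le(1-p_0)^{t+1}+(1-p_1)^{t+1}.
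\]
Averaging over sequences and using \eqref{e:hazard}, the two values of $e^{\lambda H}X_\pi(s)$ sum to at least $f(p_0)+f(p_1)$. By Lemma~\ref{l:sep}, one of them exceeds $e^{\lambda\eps}f(p_1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $\bP_0$ and $\bP_{s,a}$ be the laws of the interaction in $\cM_0$ and $\cM_{s,a}$. Let $E_{s,a}$ be the event that the output is correct for $\cM_{s,a}$, so that $\bP_{s,a}(E_{s,a})\ge1-\delta$.

For policy learning, Lemma~\ref{l:pol} shows that the events $E_{s,a}$, $a\in\cA$, are disjoint. For value learning, Lemma~\ref{l:sep} shows that the values of $Q_*^D(s,a)$ in $\cM_0$ and $\cM_{s,a}$ differ by more than $\eps$, so $\bP_0(E_{s,a})\le\delta$. In either case, at least $(S-1)(A-1)\ge SA/4$ pairs satisfy $\bP_0(E_{s,a})\le1/2$.

Let $n_{s,a}$ be the number of queries at $(s,a)$, and let $\kl$ be the relative entropy between Bernoulli laws. We use \citet[Lemma~1]{kaufmann}. For two sampling models with mutually absolutely continuous arms and an almost surely finite stopping time, it states that the sum over arms of the expected number of draws times the relative entropy is at least the $\kl$ divergence between the two probabilities of any event determined at stopping. Our models differ only at $(s,a)$. For each of the pairs above, we therefore get
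\begin{equation}\label{e:com}
\bE_0[n_{s,a}]\,\kl(p_0,p_1)\ge\kl\big(\tfrac12,1-\delta\big)\ge\frac12\ln\frac1{4\delta}\ge\frac16\ln\frac1\delta.
\end{equation}

It remains to bound $\kl(p_0,p_1)$. All implied constants below are universal. If $\lambda\eps\le1$, the identity $J^2=4he^\Lambda\Gamma$ gives
\[
\kl(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}=O\left(\frac{(e^{\lambda\eps}-1)^2}\Gamma\right)=O\left(\frac1{N_\eps}\right).
\]
If $\lambda\eps>1$, then $\Lambda>1$, so $J$, $\Gamma$, and $1/p_1$ are all of order $he^\Lambda$. Hence $p_0=O(e^{\lambda\eps}/\Gamma)=O(1/N_\eps)$ and $p_0/p_1=O(e^{\lambda\eps})$. Since $p_0>p_1$,
\[
\kl(p_0,p_1)\le p_0\ln\frac{p_0}{p_1}=O\left(\frac{\lambda\eps}{N_\eps}\right).
\]
In both cases, $\kl(p_0,p_1)=O((1+\lambda\eps)/N_\eps)$. Summing \eqref{e:com} over the at least $SA/4$ pairs proves the theorem, with $\cM_0$ as the hard instance.
\end{proof}

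\end{document}
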